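# Finite Sample Size Control with the Asymptotic Power of Fully Modified OLS in Cointegrating Regressions under a Mixing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests on cointegrating coefficients are often badly oversized. We propose a test of general linear restrictions that permutes $K$ blocks of residuals and regressor increments separated by gaps of length $g$. If errors and increments are jointly strictly stationary, its null rejection probability exceeds the nominal level by at most $K-1$ times their $\beta$-mixing coefficient across a gap. This holds for every sample size $T$, under arbitrary endogeneity and without moment conditions. The bound is two-sided if the null hypothesis specifies all slope coefficients. Under standard cumulant conditions and an invariance principle, and with suitably growing blocks, the same test is asymptotically equivalent to the oracle fully modified OLS Wald test in the model with intercept. We call such tests efficient and prove matching lower bounds for them. Given a bound on the mixing coefficients, an efficient test with finite sample level exists if and only if that bound tends to zero. If the bound is geometric and all slopes are specified, an efficient test can have worst-case size distortion at most $d_T\to0$ if and only if $T^{-1}\ln d_T\to0$.

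## 1 Introduction

Wald tests in cointegrating regressions reject true hypotheses far too often when errors are serially correlated and regressors are endogenous. This paper determines how much of this distortion is unavoidable if no asymptotic power is to be given up. For stationary, geometrically mixing errors, the unavoidable overrejection is almost exponentially small in the sample size.

The usual efficiency benchmark is set by the fully modified OLS (FM-OLS) estimator of Phillips and Hansen (1990), see Phillips (1991) and Saikkonen (1991). Remedies for poor size include Bartlett corrections (Johansen, 2000), the bootstrap (Chang, Park and Song, 2006; Cavaliere, Nielsen and Rahbek, 2015) and fixed-smoothing asymptotics (Vogelsang and Wagner, 2014; Hwang and Sun, 2018). Our starting point is Reichold and Jentsch (2022), who combine self-normalization with a sieve bootstrap. In one of their designs with $T=100$ and persistent errors, this lowers the size of a nominal 5% test from 0.77 for FM-OLS to 0.15. Their test loses local power through its underlying estimator and again through self-normalization. None of these methods comes with a distribution-free bound on the size at a given $T$.

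Our approach rests on a special feature of cointegration. At the true coefficient, residuals and regressor increments are jointly stationary, so their sums over separated blocks are almost exchangeable, whatever the endogeneity. At a false coefficient, the residuals contain the cumulated increments, and the order of the blocks matters. We show that, with an unknown intercept, this order carries asymptotically all the information used by FM-OLS. There are three main results.

1. Under strict stationarity alone, a block permutation test overrejects by at most $(K-1)\vartheta(g)$, where $\vartheta(g)$ is the $\beta$-mixing coefficient across a gap (Theorem 1). If all slopes are specified and the process is $g$-dependent, its rejection probability equals the nominal level exactly.
2. Under the assumptions of Reichold and Jentsch (2022), and with a growing number of growing blocks that cover most of the sample, its confidence set coincides asymptotically with the oracle FM-OLS ellipsoid (Theorem 2). This includes subvector hypotheses.
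3. Over a class of processes defined by a bound on $\vartheta$, we characterize when an efficient test can have finite sample level. For hypotheses on all slopes, we also characterize the worst-case distortions that efficient tests can attain (Theorem 4). Theorem 3 gives a finite sample lower bound for every test whose power exceeds its level uniformly in the intercept.

To our knowledge, this is the first test on cointegrating coefficients that combines a distribution-free finite sample size guarantee under serial dependence and endogeneity with the power of FM-OLS.

Several ingredients are known. Wright (2000) treats a hypothesis on the cointegrating vector as a stationarity hypothesis, and Khalaf and Urga (2014) obtain identification-robust confidence sets by test inversion. The exact tests of Campbell and Dufour (1997) and Gungor and Luger (2020) allow persistent regressors but need a conditional median or symmetry restriction on the errors. Kolumbán, Vajk and Schoukens (2015) rebuild dynamic regressors from perturbed residuals. The comparison of separated blocks with independent ones is classical (Yu, 1994), as are maximization of $p$-values over nuisance parameters (Dufour, 2006) and the insight that permutation tests need not lose power (Hoeffding, 1952). Chernozhukov, Wüthrich and Zhu (2018) and Romano and Tirlea (2024) give permutation methods for stationary data that are exact under exchangeability and approximately valid under mixing. Barber and Pananjady (2025) prove sharp $\beta$-mixing bounds for conformal prediction. Our lower bounds use rare perturbations in the spirit of Bahadur and Savage (1956).

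Section 2 states the model, Section 3 defines the benchmark and the test statistic, and Section 4 develops the permutation test. Section 5 contains the lower bounds and Section 6 concludes. Proofs are in the appendices.

Throughout, $|\cdot|$ is the Frobenius norm, $\iota$ is a vector of ones and $\Rightarrow$ denotes weak convergence. Total variation distance is $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The constant $C$ does not depend on $T$ and may change from line to line. We write "w.p.a. 1" for "with probability approaching one".

## 2 The Model and Assumptions

For $t=1,\dots,T$ we observe
$$y_t=\mu+x_t'\beta+u_t,\qquad x_t=x_{t-1}+v_t, \tag{2.1}$$
where $x_t\in\mathbb R^m$, $m$ is fixed and $x_0=0$. Let $w_t=[u_t,v_t']'$. Its law may depend on $T$.

**Assumption 1.** The process $\{w_t\}_{t\in\mathbb Z}$ is strictly stationary.

For $n\ge0$, let $\vartheta(n)$ be the total variation distance between the joint law of $(w_t)_{t\le0}$ and $(w_t)_{t>n}$ and the product of their marginal laws. This is the $\beta$-mixing coefficient across a gap of $n$ observations. The process is $n$-dependent if $\vartheta(n)=0$.

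The finite sample size bound needs only Assumption 1. For power we add two conditions, in which $\Gamma(h)=\mathbb E(w_hw_0')$.

**Assumption 2.** The process has mean zero and finite fourth moments. Its cumulants of orders two and four are absolutely summable, with sums bounded in $T$.

**Assumption 3.** It holds that $\Omega_T:=\sum_h\Gamma(h)\to\Omega>0$ and $T^{-1/2}\sum_{t\le zT}w_t\Rightarrow[B_u(z),B_v(z)']'$, $0\le z\le1$, a Brownian motion with covariance matrix $\Omega$.

If the law of $\{w_t\}$ does not depend on $T$, these conditions follow from Assumptions 1–3 of Reichold and Jentsch (2022). We write $\omega^2=\Omega_{uu}-\Omega_{uv}\Omega_{vv}^{-1}\Omega_{vu}$.

**Remark 1.** A distribution-free test cannot exploit the restriction $\mu=0$. Suppose it has level $\alpha$ for $\mu=0$ and all i.i.d. mean-zero $w_t$. Add any constant to $u_t$ and restore the zero mean by a remote atom of mass $\epsilon$. The atom changes the law of the sample by at most $T\epsilon$, so the test has level $\alpha$ for every $\mu$. This is the argument of Bahadur and Savage (1956), and it is why we include an intercept.

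## 3 Testing General Linear Hypotheses

We test $\mathrm H_0:R\beta=r_0$ at level $\alpha\in(0,1)$, where $R\in\mathbb R^{s\times m}$ has rank $s$. Tests may be randomized. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\chi_s^2$.

### 3.1 The FM-OLS Estimator Revisited

Set $\gamma=\Omega_{T,vv}^{-1}\Omega_{T,vu}$, $e_t=u_t-\gamma'v_t$, $\Lambda=\sum_{h\ge0}\mathbb E(v_0e_h)$ and $\tilde x_t=x_t-T^{-1}\sum_{j=1}^Tx_j$. The oracle FM-OLS estimator is
$$\hat\beta^+=\Big(\sum_t\tilde x_t\tilde x_t'\Big)^{-1}\Big(\sum_t\tilde x_t(y_t-\gamma'v_t)-T\Lambda\Big).$$
Hence $T(\hat\beta^+-\beta)=H_T^{-1}S_T$, where
$$H_T=T^{-2}\sum_t\tilde x_t\tilde x_t',\qquad S_T=T^{-1}\sum_t\tilde x_te_t-\Lambda .$$
The oracle Wald statistic is
$$\tau^+(r)=T^2(R\hat\beta^+-r)'\big[\omega^2RH_T^{-1}R'\big]^{-1}(R\hat\beta^+-r).$$
It defines the ellipsoids $\mathcal E_T(c)=\{r:\tau^+(r)\le c\}$ and the test $\varphi_T^+=1\{\tau^+(r_0)>c_\alpha\}$.

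We call a sequence of tests $\varphi_T$ **efficient** if $\mathbb E|\varphi_T-\varphi_T^+|\to0$ for every fixed process satisfying Assumptions 1–3 and every sequence $(\mu_T,\beta_T)$. This is the conventional Gaussian benchmark. We do not consider gains from modelling non-Gaussian errors.

### 3.2 The Block Test Statistic

Choose non-random integers $K\ge2m+2$, $\ell\ge1$ and $g\ge0$ with $K\ell+(K-1)g\le T$. The blocks
$$I_i=\{(i-1)(\ell+g)+1,\dots,(i-1)(\ell+g)+\ell\},\qquad i=1,\dots,K,$$
have length $\ell$ and are separated by $g$ observations. Put $N=K\ell$ and $\lambda=(1/K+1-N/T)^{1/2}$. For a candidate $b\in\mathbb R^m$ define
$$U_i(b)=\sum_{t\in I_i}(y_t-x_t'b),\qquad V_i=\sum_{t\in I_i}(x_t-x_{t-1}),\qquad Z(b)=(U_i(b),V_i)_{i=1}^K .$$

Now let $Z=(U_i,V_i)_{i=1}^K$ be any array of this shape. We rebuild a regressor from it as $X_i=\sum_{j<i}V_j$ and stack rows to get matrices $U$, $V$ and $X$. Let $M$ be the orthogonal projection onto the orthogonal complement of the columns of $[\iota,V]$. Define
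$$\hat\delta=(X'MX)^{-1}X'MU,\qquad \hat\sigma^2=U'MU/K,$$
$$\mathcal W_R(Z)=(R\hat\delta)'\big[\hat\sigma^2R(X'MX)^{-1}R'\big]^{-1}R\hat\delta,$$
with $\mathcal W_R(Z)=0$ if $X'MX$ is singular or $\hat\sigma=0$. The test statistic is
$$\tau(Z)=\max\{\mathcal W_R(Z),\ \lambda\,\mathcal W_{I_m}(Z)\}. \tag{3.1}$$

We use $X_i$ instead of $x_t$ because $x_t$ contains increments from the gaps, which would spoil exchangeability. The second term in (3.1) matters only if $s<m$. Since $X_i$ only approximates $x_t$, a grossly wrong value of the unrestricted coefficients could mask a violation of $\mathrm H_0$. The second term excludes such values without spending any of the level.

## 4 Permutation Inference

### 4.1 Permutation Method

**Step 1)** Independently of the data and of each other, draw uniform permutations $\pi_1,\dots,\pi_J$ of $\{1,\dots,K\}$ and a uniform variable $\xi$ on $(0,1)$. Let $\pi_0$ be the identity.

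**Step 2)** For $j=0,\dots,J$, let $\tau_j(b)$ be (3.1) evaluated at $(U_{\pi_j(i)}(b),V_{\pi_j(i)})_{i=1}^K$. Residuals and increments are permuted together, and the regressor is rebuilt each time.

**Step 3)** Counting over $j=0,\dots,J$, compute
$$p(b)=\frac{\#\{j:\tau_j(b)>\tau_0(b)\}+\xi\,\#\{j:\tau_j(b)=\tau_0(b)\}}{J+1}.$$

**Step 4)** Form $\mathcal C_T(\alpha)=\{Rb:p(b)>\alpha\}$ and reject $\mathrm H_0$ if $r_0\notin\mathcal C_T(\alpha)$.

For $s=m$ the test uses only $b=R^{-1}r_0$. In general, $\hat\sigma^2$ does not depend on the permutation and $\hat\sigma^2\mathcal W_R$ is quadratic in $b$. So $p$ is piecewise constant, with pieces bounded by quadrics. All sets involved are semialgebraic, which ensures measurability.

### 4.2 Finite Sample Validity

**Theorem 1.** *Under Assumption 1, for all $T,K,\ell,g,J$ as above and all $\mu$ and $\beta$,*
$$\mathbb P\big(R\beta\notin\mathcal C_T(\alpha)\big)\le\alpha+(K-1)\vartheta(g).$$
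*If $s=m$, then $\big|\mathbb P\big(R\beta\notin\mathcal C_T(\alpha)\big)-\alpha\big|\le(K-1)\vartheta(g)$.*

No moment, symmetry or exogeneity condition is involved.

**Remark 2.** The proof does not use the form of $\tau$ or the linearity of (2.1). The bound therefore carries over to polynomial and other parametric cointegrating regressions, to deterministic trends, and to panels whose stacked errors and increments are stationary. We prove efficiency only for (2.1).

### 4.3 Asymptotic Efficiency

**Assumption 4.** As $T\to\infty$, $K\to\infty$, $J\to\infty$, $N/T\to1$ and $\Delta_T:=\sum_h\min\{1,|h|/\ell\}|\Gamma(h)|\to0$.

For a fixed process satisfying Assumption 2, $\Delta_T\to0$ whenever $\ell\to\infty$.

**Theorem 2.** *Let Assumptions 1–4 hold, let $\alpha_T\to\alpha$, and let $\mu$ and $\beta$ depend on $T$ in any way. For every $\epsilon\in(0,c_\alpha)$,*
$$\mathbb P\Big(\mathcal E_T(c_\alpha-\epsilon)\subseteq\mathcal C_T(\alpha_T)\subseteq\mathcal E_T(c_\alpha+\epsilon)\Big)\to1. \tag{4.1}$$
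*Moreover, the permutation test at level $\alpha_T$ and $\varphi_T^+$ take the same decision w.p.a. 1.*

A convenient family of designs is
$$g=\lceil T/K^2\rceil,\qquad \ell=\lfloor T/K\rfloor-g,\qquad J=T. \tag{4.2}$$
It yields an efficient test whenever $K\to\infty$ and $K=o(T)$. The rule $K=\max\{2m+2,\lceil\ln T\rceil\}$ requires no knowledge of the process. With it, the bound in Theorem 1 is $O(T^{-k}\ln^{2k+1}T)$ if $\vartheta(n)=O(n^{-k})$. Under geometric mixing it is $O(\exp(-cT/\ln^2T))$ for some $c>0$.

**Remark 3.** The theorems cover highly persistent errors. Let $u_t=\rho_Tu_{t-1}+\varepsilon_t$ with $0\le\rho_T<1$, where $[\varepsilon_t,v_t']'$ is i.i.d. centered Gaussian with a fixed nonsingular covariance matrix. Pinsker's inequality for the pair $(u_0,u_n)$ gives $\vartheta(n)\le2\rho_T^n$. The procedure is scale equivariant, so the assumptions may be checked for $(1-\rho_T)u_t$, whose partial sums equal $\sum_{t\le n}\varepsilon_t-\rho_T(u_n-u_0)$. Assumptions 2 and 3 then hold if $T(1-\rho_T)\to\infty$, and $\Delta_T=O(1/(\ell(1-\rho_T)))$. If $T(1-\rho_T)/\ln^3T\to\infty$, the logarithmic rule thus satisfies (4.1) and overrejects by less than any power of $1/T$.

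## 5 The Attainable Size Distortions

For a non-increasing function $\bar\vartheta$ with values in $[0,1]$, let $\mathcal P(\bar\vartheta)$ be the class of strictly stationary processes with $\vartheta(n)\le\bar\vartheta(n)$ for all $n\ge0$. It always contains *Gaussian white noise*, by which we mean i.i.d. $\mathcal N(0,I_{m+1})$. The worst-case size distortion of a test $\varphi$ is
$$D_T(\varphi,\bar\vartheta)=\sup|\mathbb E\varphi-\alpha|,$$
where the supremum runs over $\mathcal P(\bar\vartheta)$, all $\mu$ and all $\beta$ with $R\beta=r_0$. The test *has level $\alpha$ over $\mathcal P(\bar\vartheta)$* if $\mathbb E\varphi\le\alpha$ on the same set.

**Theorem 3.** *Let $T\ge1$ and $\kappa\in(0,1)$. Suppose that, under Gaussian white noise and for some $\beta=\beta_1$, the test $\varphi$ rejects with probability at least $\alpha+\kappa$ for every $\mu$. Then*
$$D_T(\varphi,\bar\vartheta)\ge\frac{\kappa^2}{256}\,\bar\vartheta\big(\lceil10T/\kappa\rceil\big).$$

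So mixing coefficients at lags of order $T$ set a floor for every such test. For efficient tests we can give an exact characterization. The bound $\bar\vartheta_T$ may now depend on $T$.

**Theorem 4.**

*(a) Let $1\le s\le m$. An efficient sequence of tests having level $\alpha$ over $\mathcal P(\bar\vartheta_T)$ for every $T$ exists if and only if $\bar\vartheta_T(\lceil\eta T\rceil)\to0$ for every $\eta>0$.*

*(b) Let $s=m$ and $0\le d_T\to0$. An efficient sequence of tests with $D_T(\varphi_T,\bar\vartheta_T)\le d_T$ for all large $T$ exists if and only if*
$$\text{for every }\eta>0,\qquad\bar\vartheta_T(\lceil\eta T\rceil)\le\eta\,d_T\quad\text{for all large }T. \tag{5.1}$$

*In both parts, the test of Section 4 attains the bound with a design of the form (4.2).*

By part (a), any known mixing rate, however slow, allows finite sample validity at no first-order cost in power. Part (b) gives the following answers for $s=m$.

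| Class of processes | Requirement on an efficient test | Attainable if and only if |
|---|---|---|
| $\bar\vartheta(n)=(1+n)^{-k}$, $k>0$ | distortion at most $d_T\to0$ | $T^kd_T\to\infty$ |
| $\bar\vartheta(n)=\rho^n$, $0<\rho<1$ | distortion at most $d_T\to0$ | $T^{-1}\ln d_T\to0$ |
| $n_T$-dependent | rejection probability exactly $\alpha$ for large $T$ | $n_T=o(T)$ |

Necessity uses efficiency only at Gaussian white noise. It therefore applies to every bootstrap or analytical refinement that remains first-order equivalent to the FM-OLS test. In the first two rows there is no smallest attainable rate, so no efficient test, however it is tuned, has the best possible order of distortion.

## 6 Conclusion

Given a bound on the mixing coefficients that tends to zero, finite sample size control and first-order efficiency are compatible in cointegrating regressions. For hypotheses on all slopes, block permutation attains every vanishing worst-case distortion that any efficient test can attain.

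Our power results are asymptotic, and we report no simulations. When the memory of the errors is a sizeable fraction of $T$, the gaps discard many observations and the loss of power can be substantial. The smallest possible second-order power loss remains open, as does a two-sided finite sample bound for $s<m$.

## Appendix A: Proofs of Main Results

**Proof of Theorem 1.** Let $Z_i=(U_i(\beta),V_i)$, so that $U_i(\beta)=\ell\mu+\sum_{t\in I_i}u_t$. By stationarity, all $Z_i$ have the same law $F$. By the definition of $\vartheta$, the law of $(Z_1,\dots,Z_i)$ is within $\vartheta(g)$ of the product of the law of $(Z_1,\dots,Z_{i-1})$ and $F$. By the triangle inequality, the law of $Z(\beta)$ is within $(K-1)\vartheta(g)$ of $F^{\otimes K}$.

Suppose $Z(\beta)$ has law $F^{\otimes K}$. Rearranging it by an independent uniform permutation $\pi$ leaves this law unchanged, and $\pi\pi_0,\dots,\pi\pi_J$ are i.i.d. uniform. Hence $\tau_0(\beta),\dots,\tau_J(\beta)$ are exchangeable. Given their multiset of values, $\tau_0(\beta)$ is a uniform draw from it, so $p(\beta)$ is uniform on $(0,1)$.

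It follows that $|\mathbb P(p(\beta)\le\alpha)-\alpha|\le(K-1)\vartheta(g)$ under the true law. The event $R\beta\notin\mathcal C_T(\alpha)$ implies $p(\beta)\le\alpha$, and the two events coincide if $s=m$. ∎

For Theorem 2, let $\mathbf e,\mathbf v,\mathbf X,\bar{\mathbf X}$ be the matrices with $i$-th rows
$$\frac1{\sqrt\ell}\sum_{t\in I_i}e_t,\qquad\frac{V_i'}{\sqrt\ell},\qquad\frac{X_i'}{\sqrt{KN}},\qquad\frac1{\ell\sqrt{KN}}\sum_{t\in I_i}x_t',$$
where $X_i$ and $M$ refer to the unpermuted array. Let $M_0=I_K-\iota\iota'/K$. Since $M$ annihilates $\iota$ and $V$,
$$\ell^{-1/2}MU(b)=M(\mathbf e+\bar{\mathbf X}h),\qquad h:=N(\beta-b). \tag{A.1}$$
The following lemmas are proved in Appendix B.

**Lemma 1.** *Under Assumptions 1–4:*

*(i) $(H_T,S_T)\Rightarrow(H,S)$, where $H>0$ a.s. and $S$ given $H$ is $\mathcal N(0,\omega^2H)$.*

*(ii) $|\mathbf X|=O_{\mathbb P}(1)$ and $|\bar{\mathbf X}-\mathbf X|=O_{\mathbb P}(\lambda)$.*

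*(iii) $\mathbf X'M\mathbf X-H_T$, $\mathbf X'M\mathbf e-S_T$, $K^{-1}|M\mathbf e|^2-\omega^2$ and $K^{-1}\mathbf v'M_0\mathbf v-\Omega_{vv}$ are $o_{\mathbb P}(1)$, and $K^{-1/2}\mathbf v'\iota=O_{\mathbb P}(1)$.*

*(iv) $[\iota,\bar{\mathbf X},\mathbf e,\mathbf v]$ has full column rank w.p.a. 1. The supremum of the absolute entries of all unit vectors in its column space is $o_{\mathbb P}(1)$.*

**Lemma 2.** *Consider a sequence of non-random arrays $a_i=[a_{i0},a_{i1}']'\in\mathbb R^{1+m}$, $i=1,\dots,K$, with $\sum_ia_i=0$, $\sum_ia_ia_i'=I_{m+1}$ and $\max_i|a_i|\to0$. Let $d\in\mathbb R^m$ be bounded and let $\tilde R\in\mathbb R^{s\times m}$ have rank $s$; both may vary along the sequence. For a uniform permutation $\pi$,*
$$\mathcal W_{\tilde R}\big((a_{\pi(i)0},\,a_{\pi(i)1}+d/K)_{i=1}^K\big)\Rightarrow\chi_s^2 .$$

**Proof of Theorem 2.** Note that $\lambda\to0$.

*Step 1: the permutation distribution, uniformly in $b$.* By (A.1) and Lemma 1(iv), w.p.a. 1 the matrix $Q=(V'M_0V)^{1/2}$ is invertible and $MU(b)\ne0$ for all $b$. Let $a_i'$ be the rows of
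$$\big[MU(b)/|MU(b)|,\ M_0VQ^{-1}\big],$$
and put $d=Q^{-1}V'\iota$. The columns of this matrix are orthonormal, orthogonal to $\iota$, and lie in the space of Lemma 1(iv). So $\sup_b\max_i|a_i|=o_{\mathbb P}(1)$. Also $d=O_{\mathbb P}(1)$ by Lemma 1(iii).

The statistic $\mathcal W_R$ depends on $U$ only through $MU/|MU|$, and this vector is permuted along with the array. Replacing $V_i$ by $Q^{-1}V_i=a_{i1}+d/K$ and $R$ by $RQ^{-1}$ leaves the statistic unchanged. Thus the permuted statistic has the form in Lemma 2.

That lemma holds along arbitrary sequences, so its convergence is uniform as $\max_i|a_i|\to0$ with $d$ in a bounded set. Apply it to $\mathcal W_R$ and to $\mathcal W_{I_m}$. Writing $\mathbb P^*$ for probability given the data, we obtain, for each $c>0$,
$$\sup_b\big|\mathbb P^*(\tau_1(b)>c)-\mathbb P(\chi_s^2>c)\big|=o_{\mathbb P}(1). \tag{A.2}$$

*Step 2: simulation error.* Fix the data and $c$. For each permutation, $\hat\sigma^2(\mathcal W_R-c)$ and $\hat\sigma^2(\lambda\mathcal W_{I_m}-c)$ are polynomials in $b$ of degree at most two. As functions of the permutation, each therefore ranges over a vector space of dimension at most $(m+1)(m+2)/2$ when $b$ varies. The set of permutations with $\tau>c$ is the union of their two positivity sets. These unions form a class whose Vapnik–Chervonenkis dimension is bounded in terms of $m$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15, 2.6.17 and 2.6.18).

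Over such a class, empirical frequencies converge uniformly, at a rate depending only on that dimension. Hence (A.2) remains true with $\mathbb P^*(\tau_1(b)>c)$ replaced by $\hat P(b,c)=J^{-1}\#\{1\le j\le J:\tau_j(b)>c\}$.

If $\tau_0(b)\le c$, then $(J+1)p(b)\ge J\hat P(b,c)$. If $\tau_0(b)>c$, then $(J+1)p(b)\le1+J\hat P(b,c)$. Taking $c=c_\alpha\mp\epsilon/2$ gives, w.p.a. 1,
$$\{b:\tau_0(b)\le c_\alpha-\epsilon/2\}\subseteq\{b:p(b)>\alpha_T\}\subseteq\{b:\tau_0(b)\le c_\alpha+\epsilon/2\}. \tag{A.3}$$

*Step 3: the observed statistic.* Let $G=\mathbf X'M\mathbf X$ and
$$\delta(b)=G^{-1}\mathbf X'M(\mathbf e+\bar{\mathbf X}h),\qquad\sigma(b)=K^{-1/2}|M(\mathbf e+\bar{\mathbf X}h)|.$$
By (A.1) and scale invariance,
$$\mathcal W_R(Z(b))=\sigma(b)^{-2}(R\delta(b))'(RG^{-1}R')^{-1}R\delta(b).$$
Put $\theta(b)=T(\hat\beta^+-b)=H_T^{-1}S_T+(T/N)h$. Then $|h|\le|\theta(b)|+O_{\mathbb P}(1)$ and
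$$\delta(b)=G^{-1}\mathbf X'M\mathbf e+h+G^{-1}\mathbf X'M(\bar{\mathbf X}-\mathbf X)h .$$
Since $K^{-1/2}\le\lambda$ and $T/N-1=O(\lambda^2)$, Lemma 1 yields
$$|\delta(b)-\theta(b)|+|\sigma(b)-\omega|\le o_{\mathbb P}(1)+O_{\mathbb P}(\lambda)\,|\theta(b)|, \tag{A.4}$$
where the $o_{\mathbb P}$ and $O_{\mathbb P}$ terms do not depend on $b$.

Call $b$ *far* if $|\theta(b)|>\lambda^{-3/4}$, and *near* otherwise. By (A.4), w.p.a. 1 every far $b$ satisfies $|\delta(b)|\ge|\theta(b)|/2$ and
$$\frac{\sigma(b)}{|\delta(b)|}\le\frac{4\omega}{|\theta(b)|}+O_{\mathbb P}(\lambda)=O_{\mathbb P}(\lambda^{3/4}).$$
As $G^{-1}=O_{\mathbb P}(1)$, this gives $1/\mathcal W_{I_m}(Z(b))=O_{\mathbb P}(\lambda^{3/2})$ uniformly over far $b$. Therefore
$$\inf_{b\text{ far}}\tau_0(b)\to\infty\quad\text{in probability}. \tag{A.5}$$
Uniformly over near $b$, the right-hand side of (A.4) is $o_{\mathbb P}(1)$. Together with $G=H_T+o_{\mathbb P}(1)$ and $H>0$, this gives, uniformly over near $b$,
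$$\mathcal W_R(Z(b))^{1/2}=(1+o_{\mathbb P}(1))\,\tau^+(Rb)^{1/2}+o_{\mathbb P}(1). \tag{A.6}$$

*Step 4: conclusion.* The following statements hold w.p.a. 1, simultaneously for all $r$.

Let $r\in\mathcal C_T(\alpha_T)$. By (A.3), $r=Rb$ for some $b$ with $\tau_0(b)\le c_\alpha+\epsilon/2$. This $b$ is near by (A.5), so $\tau^+(r)\le c_\alpha+\epsilon$ by (A.6).

Conversely, let $\tau^+(r)\le c_\alpha-\epsilon$ and take $b=\hat\beta^+-R'(RR')^{-1}(R\hat\beta^+-r)$. Then $Rb=r$, and $\theta(b)=O_{\mathbb P}(1)$ uniformly in such $r$. So $b$ is near and $\lambda\mathcal W_{I_m}(Z(b))=o_{\mathbb P}(1)$. By (A.6), $\tau_0(b)\le c_\alpha-\epsilon/2$, and (A.3) gives $r\in\mathcal C_T(\alpha_T)$. This proves (4.1).

By (4.1), the two tests disagree with probability at most $\mathbb P(|\tau^+(r_0)-c_\alpha|\le\epsilon)+o(1)$. Every subsequence has a further subsequence along which $T(R\beta_T-r_0)$ either converges or diverges in norm. By Lemma 1(i), $\tau^+(r_0)$ then either converges weakly to a mixture of noncentral $\chi_s^2$ laws, which has no atoms, or diverges in probability. Letting $\epsilon\to0$ completes the proof. ∎

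The lower bounds use processes with rare episodes of length $L$. Let $[\varepsilon_t,v_t']'$ be Gaussian white noise, and extend $x_t$ to all $t\in\mathbb Z$ by (2.1). Independently, let the *marks* $\psi_t$ be i.i.d., equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. For a measurable $f$ with $f(0,\cdot)=0$, set
$$u_t=\varepsilon_t+\sum_{j=t-L}^{t-1}f(\psi_j,x_t-x_j). \tag{A.7}$$

Generate the data with $\mu=0$ and a fixed $\beta_0$ satisfying $R\beta_0=r_0$. Only marks with index in $\mathcal J=\{1-L,\dots,T-1\}$ affect the sample. Given a test $\varphi$, let $\varrho$ be its rejection probability conditional on all these marks being zero. This is its null rejection probability under Gaussian white noise. Let $\varrho_j$ be its rejection probability conditional on $\psi_j$ being the only nonzero mark in $\mathcal J$.

**Lemma 3.** *If $2qL\le\bar\vartheta(L)$, the process defined by (A.7) belongs to $\mathcal P(\bar\vartheta)$. Moreover,*
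$$\mathbb E\varphi-\varrho\ge q\sum_{j\in\mathcal J}(\varrho_j-\varrho)-\tfrac32q^2(L+T)^2 .$$

**Proof of Theorem 3.** Write $D=D_T(\varphi,\bar\vartheta)$. If $D\ge\kappa/2$ there is nothing to prove, so we may assume $\varrho\le\alpha+\kappa/2$. Take
$$L=\lceil10T/\kappa\rceil,\qquad q=\frac{\kappa\bar\vartheta(L)}{16L},\qquad f(\psi,x)=|\psi|\,x'(\beta_1-\beta_0).$$
Suppose the only nonzero mark has index $j$ with $T-L\le j\le0$. Then for all $1\le t\le T$,
$$y_t=-x_j'(\beta_1-\beta_0)+x_t'\beta_1+\varepsilon_t .$$
The intercept is independent of $(\varepsilon_t,v_t)_{t\ge1}$, so $\varrho_j\ge\alpha+\kappa$. There are $L-T+1$ such indices and $2T-2$ others. Since $T\le\kappa L/10$,
$$\sum_{j\in\mathcal J}(\varrho_j-\varrho)\ge(L-T)\kappa/2-2T\ge\kappa L/4 .$$
Also $\frac32(L+T)^2\le2L^2$ and $2qL\le\kappa/8$. Lemma 3 gives
$$2D\ge\mathbb E\varphi-\varrho\ge qL(\kappa/4-2qL)\ge\kappa^2\bar\vartheta(L)/128.\qquad∎$$

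**Proof of Theorem 4.** *Sufficiency.* The condition in (a) implies (5.1) with $d_T=1$, so we treat both parts together. Choose strictly increasing integers $T_k\ge k^4$ such that the inequality in (5.1) holds with $\eta=k^{-2}$ for all $T\ge T_k$. Let $K=\max\{k:T_k\le T\}$ and use the design (4.2). Then $K\to\infty$, $K\le T^{1/4}$ and
$$(K-1)\bar\vartheta_T(g)\le d_T/K .$$
For (b), run the test at level $\alpha$. For (a), run it at level $\alpha_T=\alpha-1/K$, and never reject for the finitely many $T$ at which the design is not admissible or $\alpha_T\le0$. Theorem 1 gives the size statements, and Theorem 2 gives efficiency.

*Necessity.* Let $\varphi_T$ be efficient and fix $a\in(0,1/64]$. In (A.7), take $L=\lceil aT\rceil$ and $f(\psi,x)=A\psi/\sqrt T$, with a constant $A$ chosen below. From now on $\varphi_T^+$ is the oracle test for Gaussian white noise, so that $\gamma=\Lambda=0$ and $\omega=1$. Its null rejection probability under Gaussian white noise is $\alpha$ for large $T$. Hence $\varrho\to\alpha$.

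Let $\varrho_j^+$ be the analogue of $\varrho_j$ for $\varphi_T^+$. A single mark of given sign shifts at most $T$ of the errors by $\pm A/\sqrt T$. Its likelihood ratio with respect to Gaussian white noise has second moment at most $\exp(A^2)$. By the Cauchy–Schwarz inequality and efficiency,
$$\max_{j\in\mathcal J}|\varrho_j-\varrho_j^+|\le e^{A^2/2}\big(\mathbb E_0|\varphi_T-\varphi_T^+|\big)^{1/2}\to0, \tag{A.8}$$
where $\mathbb E_0$ refers to Gaussian white noise.

Given the regressors and a single mark at $j$, the statistic $\tau^+(r_0)$ is noncentral $\chi^2_s$. So $\varrho_j^+\ge\alpha$ for all $j$. For $0\le j\le T-L$, the noncentrality is $A^2\nu_j$, where
$$\nu_j=(RH_T^{-1}F_j)'(RH_T^{-1}R')^{-1}RH_T^{-1}F_j,\qquad F_j=T^{-3/2}\sum_{t=j+1}^{j+L}\tilde x_t .$$

We claim that $1/\nu_j=O_{\mathbb P}(1)$ uniformly in these $j$. Write $F_j=T^{-3/2}\sum_{k=1}^Tc_kv_k$ with $c_k=\sum_{t=k}^T(1\{j<t\le j+L\}-L/T)$. For $j<k\le j+L$, the $c_k$ form an arithmetic progression with step $-(1-L/T)$. Thus $F_j\sim\mathcal N(0,\sigma_j^2I_m)$ with
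$$\sigma_j^2\ge\frac{(1-L/T)^2L(L^2-1)}{12T^3}\to\frac{(1-a)^2a^3}{12}>0 .$$
Rotating all $v_t$ rotates $H_T^{-1}F_j$, so the direction of this vector is uniform on the unit sphere. Since $H_T$ and $H_T^{-1}$ are $O_{\mathbb P}(1)$, the claim follows.

We can therefore fix $A$ so that $\varrho_j^+\ge(1+\alpha)/2$ for all $0\le j\le T-L$ and all large $T$. With (A.8) and $\varrho\to\alpha$, this yields $\sum_j(\varrho_j-\varrho)\ge(1-\alpha)T/4$ for large $T$. Define $q$ by
$$qT=\min\Big\{\frac{\bar\vartheta_T(L)}{4a},\ \frac{1-\alpha}{48}\Big\}.$$
For large $T$ we have $L\le2aT$, so $2qL\le\bar\vartheta_T(L)$. Lemma 3 then provides a process in $\mathcal P(\bar\vartheta_T)$ with
$$\mathbb E\varphi_T-\varrho\ge qT\Big(\frac{1-\alpha}4-6qT\Big)\ge\frac{1-\alpha}8\,qT. \tag{A.9}$$

In (a), the left-hand side is at most $\alpha-\varrho\to0$. Hence $\bar\vartheta_T(\lceil aT\rceil)\to0$. Since $a$ may be arbitrarily small and $\bar\vartheta_T$ is non-increasing, the condition in (a) follows.

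In (b), the left-hand side of (A.9) is at most $2d_T\to0$. So the minimum defining $q$ is eventually its first term, and $\bar\vartheta_T(\lceil aT\rceil)\le64a\,d_T/(1-\alpha)$ for large $T$. Taking $a=(1-\alpha)\min\{\eta,1\}/64$ and using monotonicity gives (5.1). ∎

## Appendix B: Proofs of Auxiliary Results

**Proof of Lemma 1.** Let $\zeta_t=[e_t,v_t']'$, and let $\boldsymbol\zeta=[\mathbf e,\mathbf v]$ have rows $\boldsymbol\zeta_i'$. Since $\gamma$ converges, $\zeta_t$ satisfies Assumption 2. Its long-run covariance matrix converges to $\Sigma=\mathrm{diag}(\omega^2,\Omega_{vv})$. Its normalized partial sums converge weakly to a Brownian motion $[B_e,B_v']'$ with covariance matrix $\Sigma$.

*A variance bound.* Let $a_t$ and $c_t$ be two components of $\zeta_t$. Then
$$\mathrm{Cov}(a_jc_t,a_{j'}c_{t'})=\mathrm{cum}(a_j,c_t,a_{j'},c_{t'})+\mathbb E(a_ja_{j'})\mathbb E(c_tc_{t'})+\mathbb E(a_jc_{t'})\mathbb E(c_ta_{j'}).$$
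This symmetric matrix, indexed by pairs, has absolute row sums at most $C$. Its spectral norm is therefore at most $C$. The same is true of the covariance matrix of $(a_t)$. So for non-random coefficients,
$$\mathrm{Var}\Big(\sum_{j,t}A_{jt}a_jc_t\Big)\le C\sum_{j,t}A_{jt}^2,\qquad\mathbb E\Big(\sum_tA_ta_t\Big)^2\le C\sum_tA_t^2. \tag{B.1}$$

*Block moments.* We have $\mathbb E(\boldsymbol\zeta_i\boldsymbol\zeta_i')=\sum_h(1-|h|/\ell)_+\mathbb E(\zeta_h\zeta_0')\to\Sigma$ because $\Delta_T\to0$. Each entry of $K^{-1}\boldsymbol\zeta'\boldsymbol\zeta$ is a quadratic form with $K\ell^2$ coefficients equal to $1/N$. By (B.1), its variance is at most $C/K$. Also by (B.1), $\mathbb E|\boldsymbol\zeta_i|^4\le C$, and the $T-N$ omitted observations have a sum of order $o_{\mathbb P}(\sqrt T)$. Hence
$$K^{-1}\boldsymbol\zeta'\boldsymbol\zeta=\Sigma+o_{\mathbb P}(1),\qquad\max_i|\boldsymbol\zeta_i|=o_{\mathbb P}(\sqrt K),\qquad K^{-1/2}\boldsymbol\zeta'\iota=T^{-1/2}\sum_t\zeta_t+o_{\mathbb P}(1). \tag{B.2}$$

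*Regressors.* For $t\in I_i$, the difference $x_t-X_i$ is a sum of at most $\ell+T-N\le T\lambda^2$ distinct increments. So $\mathbb E|x_t-X_i|^2\le CT\lambda^2$ by (B.1), and $|\bar{\mathbf X}-\mathbf X|=O_{\mathbb P}(\lambda)$. Using also $\max_t|x_t|=O_{\mathbb P}(\sqrt T)$ and $N/T\to1$, we get
$$K^{-1/2}\mathbf X'\iota=T^{-3/2}\sum_tx_t+o_{\mathbb P}(1),\qquad\mathbf X'\mathbf X=T^{-2}\sum_tx_tx_t'+o_{\mathbb P}(1). \tag{B.3}$$
This proves (ii).

*Cross products.* Put $\Xi_T=T^{-1}\sum_tx_t\zeta_t'-\sum_{h\ge0}\mathbb E(v_0\zeta_h')$. Take any $k\le K$ disjoint intervals in $\{1,\dots,T\}$. Let $\mathcal D$ be the set of pairs $j<t$ lying in two different intervals of this collection. We claim that
$$\mathbb E\Big|\Xi_T-T^{-1}\sum_{(j,t)\in\mathcal D}v_j\zeta_t'\Big|^2\le C\Delta_T^2+CT^{-2}\Big(\frac{T(T+1)}2-\#\mathcal D\Big). \tag{B.4}$$
The variance is bounded by the second term, by (B.1). For the mean, note that $\mathbb E\,\Xi_T=-\sum_{h\ge0}\min\{1,h/T\}\mathbb E(v_0\zeta_h')$. Moreover, $\mathcal D$ contains at most $\min\{T,kh\}\le T\min\{1,h/\ell\}$ pairs with $t-j=h$. So the mean is $O(\Delta_T)$, which proves (B.4).

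With $k=1$, (B.4) gives $\Xi_T=O_{\mathbb P}(1)$. Next fix $k$ and split $\{1,\dots,T\}$ at the points $\lfloor lT/k\rfloor$. The right-hand side of (B.4) is then at most $C/k+o(1)$. The first column of $T^{-1}\sum_{\mathcal D}v_j\zeta_t'$ converges weakly, jointly with the partial sum process, to the Riemann sum for $\int B_v\,dB_e$ on the grid $l/k$. Letting $k\to\infty$ (Billingsley, 1968, Theorem 4.2) shows that
$$(H_T,S_T)\Rightarrow\Big(\int\tilde B_v\tilde B_v',\ \int\tilde B_v\,dB_e\Big),\qquad\tilde B_v=B_v-\int B_v .$$
Since $B_e$ is independent of $B_v$, (i) follows.

Finally, take the intervals $I_1,\dots,I_K$. Then $\#\mathcal D=N(N-\ell)/2$ and $\mathbf X'\boldsymbol\zeta=N^{-1}\sum_{\mathcal D}v_j\zeta_t'$. Hence
$$\mathbf X'\boldsymbol\zeta=\Xi_T+o_{\mathbb P}(1). \tag{B.5}$$

*Projections.* By (B.2), (B.3) and (B.5),
$$\mathbf X'M_0\mathbf X=H_T+o_{\mathbb P}(1),\qquad\mathbf X'M_0\mathbf e=S_T+o_{\mathbb P}(1),$$
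$$\mathbf X'M_0\mathbf v=O_{\mathbb P}(1),\qquad K^{-1}\boldsymbol\zeta'M_0\boldsymbol\zeta=\Sigma+o_{\mathbb P}(1).$$
Write $M=M_0-P$, where $P$ projects onto the columns of $M_0\mathbf v$. The last two relations give $|P\mathbf X|=O_{\mathbb P}(K^{-1/2})$. As $\Sigma$ is block diagonal, they also give $|P\mathbf e|=o_{\mathbb P}(K^{1/2})$. This proves (iii).

*Leverage.* Let $Y=[K^{-1/2}\iota,\bar{\mathbf X},K^{-1/2}\boldsymbol\zeta]$. Its largest row norm is $o_{\mathbb P}(1)$, by (B.2) and $\max_t|x_t|=O_{\mathbb P}(\sqrt T)$. By (ii), (B.2), (B.3) and (B.5),
$$Y'Y\Rightarrow\mathrm{diag}\Big(\int[1,B_v']'[1,B_v'],\ \Sigma\Big),$$
which is a.s. positive definite. Every entry of a unit vector in the column space of $Y$ is bounded by the largest row norm divided by the smallest singular value of $Y$. This proves (iv). ∎

**Proof of Lemma 2.** Necessarily $K\to\infty$. The statistic depends on $\tilde R$ only through its row space. Passing to subsequences, we may thus assume that $\tilde R$ has orthonormal rows and converges, and that $d\to d_\infty$.

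*Partial sums.* We use Hoeffding (1951, Theorem 3). If $c(i,j)$ has zero row and column sums, then $\sum_ic(i,\pi(i))$ has variance $(K-1)^{-1}\sum c(i,j)^2$. It is asymptotically normal if $\max c(i,j)^2$ is negligible relative to this variance.

For a step function $f:[0,1]\to\mathbb R^{1+m}$, apply this to $c(i,j)=(f(i/K)-\bar f_K)'a_j$, where $\bar f_K$ is the average of the $f(i/K)$. It gives $\sum_if(i/K)'a_{\pi(i)}\Rightarrow\mathcal N(0,\int|f-\int f|^2)$.

Each coordinate of $\sum_{i\le zK}a_{\pi(i)}$ is tight. Indeed, partial sums of exchangeable variables with sum zero, sum of squares one and vanishing maximum converge to a Brownian bridge (Billingsley, 1968, Theorem 24.1). Hence
$$\sum_{i\le zK}a_{\pi(i)}\Rightarrow W(z)-zW(1)$$
for a standard Brownian motion $W=[W_0,W_1']'$. Jointly, the rebuilt regressor $X_i=\sum_{j<i}a_{\pi(j)1}+(i-1)d/K$ converges as a process to $\mathcal X(z)=W_1(z)-zW_1(1)+zd_\infty$.

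*A moment bound.* Let $\phi,\phi^\circ\in\mathbb R^K$ be unit vectors whose entries sum to zero. For any set $\mathcal D$ of pairs $j<i$, we claim that
$$\mathbb E\Big(\sum_{(j,i)\in\mathcal D}\phi_{\pi(j)}\phi^\circ_{\pi(i)}\Big)^2\le C\,\#\mathcal D/K^2. \tag{B.6}$$
Expand the square. A term with $n\in\{2,3,4\}$ distinct indices has expectation equal to a sum over $n$-tuples of distinct indices, divided by $K(K-1)\cdots(K-n+1)$. By inclusion–exclusion, this sum is a fixed integer combination of products of single-index sums. A single-index sum with one factor is zero. One with two or more factors is at most one in absolute value. So the expectation is $O(K^{-n})$. There are $O(K^{n-2}\#\mathcal D)$ such terms, which proves (B.6).

*The stochastic integral.* Fix $k$ and split $\{1,\dots,K\}$ at the points $\lfloor lK/k\rfloor$. In $\sum_iX_ia_{\pi(i)}'$, replace $X_i$ by its value at the first index of the interval containing $i$. The error is
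$$\sum_{(j,i)\in\mathcal D}a_{\pi(j)1}a_{\pi(i)}'+d\sum_ic_ia_{\pi(i)}',$$
where $\mathcal D$ consists of the pairs $j<i$ within one interval, $\#\mathcal D\le K^2/k$ and $0\le c_i\le1/k$. By (B.6) and the variance formula above, its second moment is at most $C/k$.

Taking $k=1$ shows that $\sum_iX_ia_{\pi(i)}'=O_{\mathbb P}(1)$. Letting $K\to\infty$ and then $k\to\infty$ shows that, jointly with the partial sums,
$$S^*:=\sum_iX_ia_{\pi(i)0}\Rightarrow\int\mathcal X\,dW_0-W_0(1)\int\mathcal X=\int\tilde{\mathcal X}\,dW_0,\qquad\tilde{\mathcal X}=\mathcal X-\int\mathcal X .$$

*The statistic.* For this array, $MU=U$, $\hat\sigma^2=1/K$ and $X'MU=S^*$. Since $\sum_iX_ia_{\pi(i)1}'=O_{\mathbb P}(1)$,
$$H^*:=K^{-1}X'MX=K^{-1}X'M_0X+O_{\mathbb P}(1/K)\Rightarrow\int\tilde{\mathcal X}\tilde{\mathcal X}',$$
which is a.s. positive definite. The statistic equals
$$(\tilde RH^{*-1}S^*)'(\tilde RH^{*-1}\tilde R')^{-1}\tilde RH^{*-1}S^* .$$
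Since $W_0$ is independent of $\mathcal X$, its limit is $\chi_s^2$ conditionally on $\mathcal X$, and hence unconditionally. ∎

**Proof of Lemma 3.** The vector $w_t$ is a fixed function of the i.i.d. variables $(\varepsilon_j,v_j,\psi_j)$, $t-L\le j\le t$. So the process is strictly stationary and $\vartheta(n)=0$ for $n\ge L$.

For $t\ge1$, define $w_t^\circ$ by deleting from (A.7) all terms with $j\le0$. Then $(w_t^\circ)_{t\ge1}$ is independent of $(w_t)_{t\le0}$. It equals $(w_t)_{t\ge1}$ unless one of $\psi_{1-L},\dots,\psi_0$ is nonzero, which has probability at most $qL$. Replacing $(w_t)_{t\ge1}$ by $(w_t^\circ)_{t\ge1}$ therefore changes both the joint law and the product law by at most $qL$. Hence $\vartheta(n)\le2qL\le\bar\vartheta(L)\le\bar\vartheta(n)$ for $n<L$.

For the second claim, let $n=\#\mathcal J\le L+T$. Two or more nonzero marks occur in $\mathcal J$ with probability at most $n^2q^2/2$. Thus
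$$\mathbb E\varphi-\varrho\ge q(1-q)^{n-1}\sum_{j\in\mathcal J}(\varrho_j-\varrho)-n^2q^2/2 .$$
The claim follows from $1-(1-q)^{n-1}\le nq$ and $|\sum_j(\varrho_j-\varrho)|\le n$. ∎
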